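# Differentiable approximation on the whole space by means of averaged wave packets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Ito's theorem that a function of $C_0^m(\mathbb R^d)$ and its derivatives can be approximated uniformly on $\mathbb R^d$ by a three-layered neural network, with or without scaling of the activation function. In a Riemann sum for the Fourier inversion integral, we replace each exponential by a decaying plane wave which the network can approximate. If the directions of these waves are in general position, suitable arithmetic means of such sums converge uniformly on the whole space. The argument keeps the original hypotheses and needs neither the inverse Radon transform nor the Hahn–Banach theorem.

*Keywords:* Uniform approximation; Approximation of derivatives; Plane wave; Wave packet; General position; Neural network

## 1. Introduction

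In 1989 it was shown in [2,3,6] that continuous functions on a compact subset of $\mathbb R^d$ are uniform limits of sums

$$h(x)=\sum_{j=1}^n a_j\,g\bigl(c_j(\omega_j\cdot x-t_j)\bigr),\qquad c_j\ge0,\quad \omega_j\in\mathbf S^{d-1},\tag{1.1}$$

where $g$ is a fixed sigmoid function. These sums are the outputs of networks with one hidden layer. The approximation was extended to derivatives in [5,7], and to the whole space in [9,10]; see also [1].

Ito [11] combined the two extensions. His main result [11, Theorems 4.3 and 4.5] states that, for a wide class of functions $g$, the sums (1.1) approximate every $f\in C_0^m(\mathbb R^d)$ and its derivatives up to order $m$, uniformly on $\mathbb R^d$. It also gives a spectral condition under which all $c_j$ can be taken equal to $1$, together with a converse. The difficulty is that for $d\ge2$ a plane wave does not vanish at infinity, and a slight change of its direction is not small in the uniform norm. Ito obtains delta sequences from the Hahn–Banach theorem, inserts them into the Radon inversion formula, and discretizes the resulting integral separately near and far from the origin.

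The closest later proof known to us is that of van Nuland [14], which treats $m=0$ with scaling, for an optimal class of activation functions. It uses duality on the line, asymptotic estimates and Riemann sums for a rotational average in the plane, a second duality argument, and an induction on $d$. The results of [13] include derivatives, but concern weighted norms.

In this paper we prove Ito's result by one construction, which is the same for all $d$ and $m$, with or without scaling. Section 2 shows that the network can approximate a decaying plane wave whose frequencies lie in a short interval. In Section 3, sums of these waves approximate $f$ except on some slabs, far from the origin. We arrange that no point is exceptional for more than $d$ of the sums, and then take their mean. Section 4 deduces the main theorem and, as supplements, the other approximation theorems of [11]. No lemma of [11] is assumed.

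## 2. Construction of wave packets

Let $m\ge0$ be an integer. As in [11], $W^m(\mathbb R)$ consists of the real functions whose distributional derivatives up to order $m$ are functions. We fix versions of these derivatives and differentiate plane waves by the rule

$$\partial^\alpha\bigl[G(w\cdot x-t)\bigr]=w^\alpha G^{(|\alpha|)}(w\cdot x-t).$$

Our estimates then hold at every point, even if $G^{(m)}$ has jumps. Put

$$\|f\|_{m,\Omega}=\sup\{|\partial^\alpha f(x)|;\ x\in\Omega,\ |\alpha|\le m\},$$

and omit $\Omega$ when it is the whole space. The space $C_0^m(\mathbb R^d)$ is the completion of $C_c^m(\mathbb R^d)$ in this norm. The Fourier transform is normalized so that $f(x)=\int\hat f(\xi)e^{i\xi\cdot x}\,d\xi$.

For a set of weights $A\subset\mathbb R^d$, let $\Sigma(G,A)$ be the linear span of the functions $G(w\cdot x-t)$, $w\in A$, $t\in\mathbb R$. Let $V(G,A)$ be its closure with respect to $\|\cdot\|_m$. We allow complex coefficients, since for a real target they can be replaced by their real parts.

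**Definition 2.1.** A function $G\in W^m(\mathbb R)$ is *admissible* if $G,G',\dots,G^{(m)}$ are square integrable and of uniformly locally bounded variation. The latter means that their variations on intervals of length $1$ have a common bound $M$.

This is the hypothesis of [11, Theorems 4.3 and 4.5].

**Lemma 2.2.** *Let $G$ be admissible and let $I$ be a bounded open interval which meets $\operatorname{supp}\hat G$. Then there is a probability density $p$ on $I$ such that the wave packet*

$$u(t)=\int_I p(s)e^{ist}\,ds\tag{2.1}$$

*satisfies $u(w\cdot x)\in V(G,A)$ for every $w\in A$.*

**Proof.** We first show that, for every $\varphi\in L^2(\mathbb R)$, the convolution $G*\varphi$ is a limit in $\|\cdot\|_m$ of linear combinations of shifts of $G$. Its derivatives are $G^{(r)}*\varphi$. If $\varphi$ is the indicator function of $[a,a+\ell]$ with $\ell\le1$, then

$$\Bigl|G^{(r)}*\varphi(t)-\frac\ell n\sum_{j=1}^nG^{(r)}\Bigl(t-a-\frac{j\ell}n\Bigr)\Bigr|\le\frac Mn,\qquad t\in\mathbb R,\quad r\le m,\tag{2.2}$$

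because the error on each subinterval is at most its length times the variation there. Linear combinations of these indicator functions are dense in $L^2$, and $|G^{(r)}*\varphi|\le\|G^{(r)}\|_{L^2}\|\varphi\|_{L^2}$. This proves the assertion.

Since $I$ meets $\operatorname{supp}\hat G$, the number $b=\int_I|\hat G|^2$ is positive. Take $p=b^{-1}|\hat G|^2$ on $I$. By Plancherel's theorem, $u=G*\varphi$ with $\hat\varphi=(2\pi b)^{-1}\overline{\hat G}\,1_I\in L^2$. Finally, the substitution $t=w\cdot x$ multiplies $\|\cdot\|_m$ by at most $\max(1,|w|)^m$. $\square$

## 3. Approximation of the inverse Fourier transform

The frequencies available to the network form the set

$$S(G,A)=\{sw;\ s\in\operatorname{supp}\hat G,\ w\in A\}.$$

In this section we suppose that $G$ is admissible, that $S(G,A)$ is dense in $\mathbb R^d$, and that $f\neq0$ is a function with $\hat f\in C_c^\infty(\mathbb R^d)$.

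Let $\mathcal Q_n$ be the finite family of those open cubes of the grid of mesh $1/n$ which meet $\operatorname{supp}\hat f$. Go through the cubes of $\mathcal Q_1,\mathcal Q_2,\dots$ one at a time. In each cube $Q$ choose a point

$$s_Qw_Q\in Q,\qquad s_Q\in\operatorname{supp}\hat G,\quad w_Q\in A,$$

which is nonzero and lies in no subspace spanned by fewer than $d$ of the earlier points. This is possible because $S(G,A)$ is dense, and removing finitely many proper subspaces from $Q$ leaves a nonempty open set. Thus *any $d$ of the vectors $w_Q$ are linearly independent*.

The set $I_Q=\{s;\ sw_Q\in Q\}$ is a bounded open interval containing $s_Q$. Let $p_Q$ and $u_Q$ be given by Lemma 2.2 for this interval, and set

$$f_n(x)=\sum_{Q\in\mathcal Q_n}\Bigl(\int_Q\hat f(\xi)\,d\xi\Bigr)u_Q(w_Q\cdot x),\qquad e_n(x)=\max_{|\alpha|\le m}|\partial^\alpha(f-f_n)(x)|.\tag{3.1}$$

Then $f_n\in V(G,A)$.

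**Lemma 3.1.** (i) *There is a constant $C$ such that $e_n(x)\le C\min\{1,(1+|x|)/n\}$ for all $n$ and $x$.*

(ii) *Let $\varepsilon>0$ and $B_n=\{x;\ e_n(x)>\varepsilon\}$. Any $d$ of the sets $B_n$, with distinct indices, have a bounded intersection.*

**Proof.** (i) Fix $x$ and $\alpha$, and put $E(\xi)=(i\xi)^\alpha e^{i\xi\cdot x}$. Since each $p_Q$ has integral $1$,

$$\partial^\alpha(f-f_n)(x)=\sum_{Q\in\mathcal Q_n}\int_Q\int_{I_Q}\hat f(\xi)\,p_Q(s)\,\bigl[E(\xi)-E(sw_Q)\bigr]\,ds\,d\xi.$$

All the cubes lie in one ball. On it $|E|\le C_0$ and $|\nabla E|\le C_0(1+|x|)$, where $C_0$ does not depend on $x$. Both $\xi$ and $sw_Q$ belong to $Q$, so the bracket is bounded by $2C_0$ and by $C_0(1+|x|)\sqrt d/n$. As $\hat f$ is integrable, (i) follows.

(ii) By the Riemann–Lebesgue lemma, $f$, the $u_Q$ and all their derivatives vanish at infinity. Hence, for each $n$, there is $T_n$ such that $e_n(x)\le\varepsilon$ whenever $|w_Q\cdot x|>T_n$ for all $Q\in\mathcal Q_n$; note that this condition also forces $|x|$ to be large. In other words,

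$$B_n\subset\bigcup_{Q\in\mathcal Q_n}\{x;\ |w_Q\cdot x|\le T_n\}.$$

The intersection of $d$ slabs with linearly independent normals is a parallelepiped. So the intersection of $d$ of the sets $B_n$ is covered by finitely many parallelepipeds. $\square$

**Proposition 3.2.** *The function $f$ belongs to $V(G,A)$.*

**Proof.** Fix $\varepsilon>0$. We choose $n_1<n_2<\cdots$ inductively. By Lemma 3.1(ii), the points which lie in at least $d$ of the sets $B_{n_1},\dots,B_{n_{k-1}}$ form a bounded set, possibly empty. By Lemma 3.1(i), we can take $n_k$ so large that $B_{n_k}$ misses this set.

Consequently no point lies in more than $d$ of the sets $B_{n_k}$. At any point, therefore, at most $d$ of the errors $e_{n_k}$ exceed $\varepsilon$, and none exceeds $C$. Hence

$$\Bigl\|f-\frac1N\sum_{k=1}^Nf_{n_k}\Bigr\|_m\le\varepsilon+\frac{Cd}N.\tag{3.2}$$

The mean belongs to $V(G,A)$, and $\varepsilon$ and $N$ are arbitrary. $\square$

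## 4. Approximation theorems

**Theorem 4.1.** *Let $G$ be admissible and $A\subset\mathbb R^d\setminus\{0\}$. Then $C_0^m(\mathbb R^d)\subset V(G,A)$ if and only if $S(G,A)$ is dense in $\mathbb R^d$.*

**Proof.** By mollification, $C_c^\infty$ is dense in $C_0^m$. If $f\in C_c^\infty$, cutting $\hat f$ off smoothly outside the ball of radius $R$ changes $f$ in norm by at most $\int_{|\xi|>R}(1+|\xi|)^m|\hat f|\,d\xi$, which tends to $0$. Thus the functions with $\hat f\in C_c^\infty$ are dense in $C_0^m$, and Proposition 3.2 gives the "if" part.

Suppose that $S(G,A)$ is not dense. This set is symmetric, because $G$ is real. Hence there is a real $f\ne0$ such that $\hat f\in C_c^\infty$ vanishes on $S(G,A)$. For $w\in A$, the image of the measure $f(x)\,dx$ under $x\mapsto w\cdot x$ has a rapidly decreasing density $q$, and $\hat q(s)=(2\pi)^{d-1}\hat f(sw)$ vanishes on $\operatorname{supp}\hat G$. By Plancherel's theorem,

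$$\int f(x)G(w\cdot x-t)\,dx=\int q(y)G(y-t)\,dy=0.$$

Therefore every $h\in\Sigma(G,A)$ satisfies

$$0<\int f^2\,dx=\int f\,(f-h)\,dx\le\|f\|_{L^1}\|f-h\|_m,$$

so $f\notin V(G,A)$. $\square$

In the terminology of [11], $g(\pm t-t_0)$ is a *shifted rotation* of $g$, and $g(c(\pm t-t_0))$, $c\ge0$, is a *scaled shifted rotation*. We can now state the main theorem in its original form.

**Theorem 4.2** (Ito [11, Theorems 4.3 and 4.5]). *Let $g\in W^m(\mathbb R)$.*

(i) *Suppose that some linear combination $G$ of scaled shifted rotations of $g$ is admissible and nonzero in $L^2$. Then, for every $f\in C_0^m(\mathbb R^d)$ and $\varepsilon>0$, there is a sum $h$ of the form (1.1) such that*

$$|\partial^\alpha f(x)-\partial^\alpha h(x)|<\varepsilon\qquad\text{for all }x\in\mathbb R^d,\ |\alpha|\le m.\tag{4.1}$$

(ii) *Suppose that some linear combination $G$ of shifted rotations of $g$ is admissible. If $\operatorname{supp}\hat G$ is dense in $\mathbb R$, the same conclusion holds with all $c_j=1$. If it is not dense, there are $f\in C_0^m(\mathbb R^d)$ and $\varepsilon>0$ for which no $h\in\Sigma(G,\mathbf S^{d-1})$ satisfies (4.1).*

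**Proof.** (i) Take $A=\mathbb R^d\setminus\{0\}$. The members of $\Sigma(G,A)$ have the form (1.1). Since $\hat G$ is a nonzero element of $L^2$, its support contains a point other than $0$. Hence $S(G,A)\supset A$, and Theorem 4.1 applies.

(ii) Take $A=\mathbf S^{d-1}$. The members of $\Sigma(G,A)$ have the form (1.1) with $c_j=1$. Since $\operatorname{supp}\hat G$ is symmetric, $S(G,A)=\{\xi;\ |\xi|\in\operatorname{supp}\hat G\}$, and this set is dense exactly when $\operatorname{supp}\hat G$ is. Apply Theorem 4.1 again. $\square$

This completes the proof of the main theorem. The rest of the section is supplementary and covers the other approximation theorems of [11]. We begin with targets which need not vanish at infinity.

**Theorem 4.3** (cf. [11, Theorems 4.4 and 4.6]). *Let $g$ satisfy the hypothesis of Theorem 4.2(i), and put $A=\mathbb R^d$. Let $G_1$ be a linear combination of scaled shifted rotations of $g$ such that $G_1,\dots,G_1^{(m)}$ have bounded variation on $\mathbb R$. If $f\in C^m(\mathbb R^d)$ is a limit of members of $\Sigma(G_1,A)$ in $\|\cdot\|_{m,U}$, where $U=\{|x|>R\}$, then $f\in V(g,A)$.*

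*The same holds with $A=\mathbf S^{d-1}$ if $G$ and $G_1$ are formed without scaling and $\operatorname{supp}\hat G$ is dense.*

**Proof.** Let $\rho$ be a mollifier supported in the unit ball and let $h\in\Sigma(G_1,A)$. Convolution with $\rho$ leaves the terms of $h$ with $w=0$ unchanged, and turns the others into waves $(G_1*\varphi)(w\cdot x)$ with $\varphi\in L^1$. By (2.2) and the bound $\|G_1*\varphi\|_m\le\|G_1\|_m\|\varphi\|_{L^1}$, we have $h*\rho\in V(g,A)$. Fix $\chi\in C_c^\infty$ equal to $1$ for $|x|\le R+2$, and write

$$f*\rho=h*\rho+\chi\cdot\bigl((f-h)*\rho\bigr)+(1-\chi)\cdot\bigl((f-h)*\rho\bigr).$$

The second term lies in $V(g,A)$ by Theorem 4.2. The third has norm at most $C_\chi\|f-h\|_{m,U}$, which can be made arbitrarily small. Hence $f*\rho\in V(g,A)$. It remains to show that each $F=\partial^\alpha f$, $|\alpha|\le m$, is uniformly continuous, for then $\|f-f*\rho\|_m\to0$ as the support of $\rho$ shrinks.

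Suppose instead that $x_n-y_n\to0$ and $|F(x_n)-F(y_n)|>7\varepsilon$. Then $|x_n|\to\infty$. Choose $H(x)=\sum_{j=1}^Jv_j(w_j\cdot x)$, with $v_j$ of bounded variation, such that $|F-H|<\varepsilon$ on $U$. Choose $T$ such that each $v_j$ varies by less than $\varepsilon/J$ on each half-line $\pm t>T$.

After passing to a subsequence, every $w_j\cdot x_n$ has a limit in $[-\infty,\infty]$. Let $P$ be the orthogonal projection onto the span of those $w_j$ for which the limit is finite. Then $Px_n$ and $Py_n$ have a common limit $a$. Fix $k$ so large that $z=x_k-Px_k+a$ lies in $U$, and $\pm w_j\cdot z>T$ whenever $w_j\cdot x_n\to\pm\infty$.

The points $x_n'=z+Px_n-a$ tend to $z$. For large $n$ and each $j$, the numbers $w_j\cdot x_n'$ and $w_j\cdot x_n$ either coincide or lie in the same half-line $\pm t>T$. Thus $|H(x_n)-H(x_n')|<\varepsilon$, and so $|F(x_n)-F(x_n')|<3\varepsilon$. It follows that $\limsup|F(x_n)-F(z)|\le3\varepsilon$. The same argument applies to $y_n$, which gives a contradiction. $\square$

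The converse clause of [11, Theorem 4.6], read as a statement about unscaled copies of $G$, follows from Theorem 4.2(ii). Indeed, by density the function which cannot be approximated may be taken with compact support.

On compact sets the usual duality argument of [2,5] suffices. We include it without any claim of novelty. As in [11], members of $C^m(K)$ are defined on a neighbourhood of $K$.

**Theorem 4.4** (cf. [11, Theorems 4.1 and 4.2]). *Let $G\in W^m(\mathbb R)$, and let $G^{(m)}$ be tempered and of locally bounded variation. Suppose either that $A=\mathbb R^d\setminus\{0\}$ and $G$ is not a polynomial, or that $A=\mathbf S^{d-1}$ and $\operatorname{supp}\hat G$ has an accumulation point in $\mathbb R$. Then, for compact $K$, every $f\in C^m(K)$ is a limit of members of $\Sigma(G,A)$ in $\|\cdot\|_{m,K}$.*

**Proof.** The function $G$ is tempered, and the sums in (2.2) converge locally uniformly. Approximating $\varphi\in C_c^\infty(\mathbb R)$ by step functions, we see that the waves $(G*\varphi)(w\cdot x)$, $w\in A$, can be approximated on $K$. Let $\Lambda$ be a bounded functional on $C^m(K)$ which annihilates them. It defines a distribution with compact support, so $\lambda(\xi)=\Lambda(e^{i\xi\cdot x})$ is entire.

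We have $\langle\hat G(s),\hat\varphi(s)\lambda(sw)\rangle=0$ for all $\varphi$, that is, $\lambda(sw)\hat G(s)=0$. Hence $\lambda$ vanishes on $S(G,A)$. In the first case this set contains $\mathbb R^d\setminus\{0\}$. In the second, the identity theorem applies on each line through the origin. So $\lambda=0$. Since smooth functions are dense in $C^m(K)$, we get $\Lambda=0$, and the Hahn–Banach theorem gives the result. $\square$

**Remark 4.5.** The accumulation point is missing from the statement of [11, Theorem 4.2], although the lemma invoked in its proof requires it. The hypothesis cannot simply be dropped: for $d=1$, the shifted rotations of $\sin t$ span a space of dimension two.

## 5. Discussion

The approximation in the main theorem rests on Lemma 2.2, Lemma 3.1 and Proposition 3.2. Beyond elementary facts about integration, they use only Fourier inversion, Plancherel's theorem and the Riemann–Lebesgue lemma.

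Compared with [11], the proof dispenses with discriminatory functions, the Hahn–Banach and Riesz theorems, delta sequences, the Radon inversion formula with its decay estimates, and the partitions of $\mathbb R\times\mathbf S^{d-1}$. Compared with [14], it dispenses with duality, the asymptotics of rotational averages, the Stone–Weierstrass theorem and the induction on $d$, while covering derivatives and unscaled activation functions. Both earlier proofs first establish a density theorem on the line and then pass to higher dimensions. Here no such preliminary theorem is needed, because (3.2) requires only that the wave packets tend to zero, however slowly.

Several ingredients have earlier sources. Extracting frequencies from the activation function and inserting them into Fourier inversion goes back to Irie and Miyake [8] and Funahashi [3]. The discretization of a convolution by means of bounded variation, and the orthogonality argument for the converse, are those of [11]. Passing to convex combinations to obtain uniform convergence is classical [4,12], and the selection in Proposition 3.2 is a gliding hump argument. The boundedness of the intersection of two nonparallel strips is used in [14, Lemma 3.3] to control Riemann sums in the plane. What we have not seen elsewhere is the combination (3.1)–(3.2), in which general position allows the gliding hump argument to work for errors that do not vanish at infinity.

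Theorem 4.1 also allows an arbitrary set of nonzero weights. For instance, the directions in Theorem 4.2(ii) may be confined to any dense subset of the sphere. The networks are obtained by a direct construction, including the step for which [11] appeals to the Hahn–Banach theorem. The method gives no bound on the number of units, since the indices $n_k$ depend on the decay of the wave packets and on the angles between their directions.

## References

[1] T. Chen, H. Chen and R.-W. Liu, Approximation capability in $C(\bar{\mathbb R}^n)$ by multilayer feedforward networks and related problems, *IEEE Trans. Neural Networks* **6** (1995) 25–30.

[2] G. Cybenko, Approximation by superpositions of a sigmoidal function, *Math. Control Signals Systems* **2** (1989) 303–314.

[3] K. Funahashi, On the approximate realization of continuous mappings by neural networks, *Neural Networks* **2** (1989) 183–192.

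[4] D.C. Gillespie and W.A. Hurwitz, On sequences of continuous functions having continuous limits, *Trans. Amer. Math. Soc.* **32** (1930) 527–543.

[5] K. Hornik, Approximation capabilities of multilayer feedforward networks, *Neural Networks* **4** (1991) 251–257.

[6] K. Hornik, M. Stinchcombe and H. White, Multilayer feedforward networks are universal approximators, *Neural Networks* **2** (1989) 359–366.

[7] K. Hornik, M. Stinchcombe and H. White, Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks, *Neural Networks* **3** (1990) 551–560.

[8] B. Irie and S. Miyake, Capabilities of three-layered perceptrons, in: *IEEE Internat. Conf. on Neural Networks, Vol. 1* (IEEE Press, New York, 1988) 641–648.

[9] Y. Ito, Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory, *Neural Networks* **4** (1991) 385–394.

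[10] Y. Ito, Approximation of continuous functions on $\mathbb R^d$ by linear combinations of shifted rotations of a sigmoid function with and without scaling, *Neural Networks* **5** (1992) 105–115.

[11] Y. Ito, Differentiable approximation by means of the Radon transformation and its applications to neural networks, *J. Comput. Appl. Math.* **55** (1994) 31–50.

[12] S. Mazur, Über konvexe Mengen in linearen normierten Räumen, *Studia Math.* **4** (1933) 70–84.

[13] A. Neufeld and P. Schmocker, Universal approximation results for neural networks with non-polynomial activation function over non-compact domains, arXiv:2410.14759.

[14] T.D.H. van Nuland, Noncompact uniform universal approximation, *Neural Networks* **173** (2024) 106181.
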